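\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}

\title{\textbf{Sharp Conditions for Integrated Quantile Regression to Dominate Least Squares in Estimating Tail Average Treatment Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional tail average treatment effect can be estimated by integrating estimated quantile treatment effects, or by methods that are asymptotically least squares. We compare the asymptotic variances of the two approaches for this effect and for other nonnegatively weighted averages of quantile effects, including the local average treatment effect. We assume a constant offer probability, bounded covariates (discrete under noncompliance), a complier quantile model that is linear at all levels, and tail and overlap conditions. With stratum indicators as controls and full compliance, the integrated estimator is at least as precise as unweighted least squares in every such model if and only if the treated fraction lies in $[1/4,3/4]$. With the same controls and selection that is ordered and unrelated to the covariates, this holds for all offer probabilities and compliance shares, provided that treatment changes the density at each quantile by a factor of at most $2+\sqrt3$. That constant is sharp. For constant effects we obtain the exact worst-case variance ratio under arbitrary selection. In each of these settings the gain can be arbitrarily large.
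\end{abstract}

\section{Introduction}

A policy evaluation often turns on what a treatment does for those with the worst outcomes. The conditional tail average treatment effect (CTATE) measures this by averaging the quantile treatment effect (QTE) over the levels below some $\tau$. Chen and Yen (2021) study its version for compliers. They specify a linear model for the complier quantiles and estimate the CTATE by minimizing a loss of Fissler and Ziegel (2016), the FZ loss. They also consider integrating the QTE estimates of Abadie, Angrist and Imbens (2002), and compare the two methods by simulation. Which method estimates the treatment effect more precisely is left open. At $\tau=1$ the question becomes whether averaged quantile regressions or two-stage least squares (2SLS) give the better estimate of the local average treatment effect (LATE).

One might expect the answer to depend on the outcome distribution in an intractable way. In this paper we show that, in randomized experiments, large classes of distributions all give the same answer, and we determine the constants that delimit these classes. Throughout, the offer probability $\pi$ is constant and the complier quantiles are linear at all levels. The remaining regularity conditions are in Assumptions 1 and 2.

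Our first result concerns full compliance with stratum indicators as controls. The integrated estimator is at least as precise as unweighted least squares, in every model, exactly when $1/4\le\pi\le3/4$. In that range it is strictly more precise as soon as the outcome distributions differ across strata by more than location at the levels being averaged. Neither estimator uses a density estimate or a model for the variance.

Our second result allows two-sided noncompliance, with the same controls. Suppose that selection does not depend on the stratum, and that compliers rank stochastically between never-takers and always-takers. If the treated and untreated complier densities at each quantile differ by a factor of at most $2+\sqrt3\approx3.73$, the integrated estimator dominates for all offer probabilities and compliance shares. In particular it dominates 2SLS for the LATE. No larger constant has this property.

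Our third result concerns constant effects, which include the hypothesis of no effect. Here the linear controls and the pattern of selection are arbitrary, and least squares may be weighted, as it is under the FZ loss. We find the exact worst-case variance ratio as a function of how much selection varies with the covariates. It equals one when selection does not vary. Finally, for nonconstant effects and general linear controls, we give sufficient conditions for dominance and show that some condition is needed.

These results are in the tradition of Hodges and Lehmann (1956) and Chernoff and Savage (1958), who bounded the efficiency of rank tests relative to the $t$-test over all distributions. Integrated regression quantiles (Koenker and Bassett, 1978) were used for tail expectations by Peracchi and Tanase (2008) and Leorato, Peracchi and Tanase (2012). With i.i.d.\ errors their simple average is asymptotically equivalent to least squares (Zhao and Xiao, 2014). That quantile regression weights observations by their density is well known (Koenker and Zhao, 1994; Angrist, Chernozhukov and Fern\'andez-Val, 2006).

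Two recent papers are closest to ours. Li, Zhang and He (2026) represent several expected shortfall estimators as weighted least squares, and find numerically that implicit inverse-scale weights usually help. Bryan, Zhou and Li (2024) characterize the fixed weights that improve on ordinary least squares in determinant and in trace. Their single-regressor result covers the special case of ours with full compliance, constant effects and a location-scale model. In general, however, the integrated estimator uses different weights at different quantile levels, so it is not a weighted least squares estimator. Moreover, a determinant or trace inequality does not rank estimators of one coefficient.

Section 2 sets out the model and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendix.

\section{Methodology}

\subsection{Tail average treatment effects for compliers}

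Let $Z\in\{0,1\}$ be the offer, $D_z$ the potential treatments, $Y_d$ the potential outcomes and $X$ the controls. We observe $Z$, $X$, $D=D_Z$ and $Y=Y_D$. Write $W=(D,X^\top)^\top$. The type $T$ equals $c$ for compliers, that is, when $D_1>D_0$. Let $p_c=P(T=c)$, and let $E_c$ denote expectation among compliers. We put $\pi_1=\pi$, $\pi_0=1-\pi$ and $q=\pi(1-\pi)$.

\begin{assumption}
\begin{enumerate}
\item The data are i.i.d., $Z$ is independent of $(Y_0,Y_1,D_0,D_1,X)$, $P(Z=1)=\pi\in(0,1)$, and $D_1\ge D_0$.
\item $X$ is bounded, its span contains the constants, and $E[XX^\top]$ is nonsingular.
\item Either compliance is full ($D=Z$), or $X$ has finite support and $P(T=c\mid Y,W)\ge\eta>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}
\begin{enumerate}
\item For all $u\in(0,1)$, the complier quantile function is
\[
Q_{Y|W,T=c}(u)=W^\top\beta(u)=\alpha(u)D+X^\top\beta_X(u).
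\]
\item $\beta$ is locally absolutely continuous. For some $\nu\in(0,1/2)$, its derivative satisfies $|\dot\beta(u)|\le C\{u(1-u)\}^{-1-\nu}$ almost everywhere.
\item For almost every $u$, the function $\sigma_{du}(x):=\dot\alpha_ud+x^\top\dot\beta_X(u)$ is bounded away from zero over $d\in\{0,1\}$ and the support of $X$.
\end{enumerate}
\end{assumption}

Assumptions 1.1 and 2.1 give the model of Chen and Yen (2021) with a randomized offer. Discrete covariates and a lower bound on the conditional probability of compliance are also used by Abadie, Angrist and Imbens (2002). Assumption 2.2 allows Pareto tails with any index above two. The quantity $\sigma_{du}(x)$ is the reciprocal of the complier density of $Y_d$ at its $u$th conditional quantile. We call it the \emph{spread}.

We call the design \emph{saturated} if $X$ is a finite vector of stratum indicators. In that case Assumption 2.1 says that the QTE function is the same in all strata.

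For a bounded $\psi\ge0$ with $\int_0^1\psi=1$, the parameter of interest is
\[
\theta=\int_0^1\psi(u)\alpha(u)\,du .
\]
The choice $\psi=\tau^{-1}1_{(0,\tau]}$ gives the CTATE for compliers. A uniform density on another interval gives an inter-quantile effect, and $\psi=1$ gives the LATE.

\subsection{The integrated-QTE based estimator}

Let
\[
\kappa=1-\frac{D(1-Z)}{1-\pi}-\frac{(1-D)Z}{\pi}=\frac{Z-\pi}{D-\pi}.
\]
By Abadie (2003), $E[\kappa f(Y,W)]=p_cE_c[f(Y,W)]$ for integrable $f$. Under noncompliance, $\hat\kappa$ replaces $\pi$ in the first expression by the offer frequency among the observations with the same value of $X$. Under full compliance, $\hat\kappa=1$.

We allow a further weight $\omega(X)$, bounded and bounded away from zero. It may be estimated as $\hat\omega=\omega(X;\hat\vartheta)$, where $\hat\vartheta$ is finite-dimensional and $\sqrt n$-consistent, and $\omega$ has two bounded derivatives in $\vartheta$ near the limit. Except in Section 3.3 and Example 1, our comparisons take $\omega=1$.

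With $\rho_u(r)=r(u-1\{r<0\})$, let $\hat\beta(u)$ be a measurably chosen global minimizer of
\[
\sum_{i=1}^n\hat\kappa_i\hat\omega_i\,\rho_u(Y_i-W_i^\top b).
\]
Let $\hat\alpha(u)$ be its first coordinate, and define
\[
\hat\theta^Q=\int_0^1\psi(u)\hat\alpha(u)\,du .
\]
Negative weights can make the objective unbounded at the most extreme levels. Under noncompliance we therefore compute $\hat\beta$ on $I_n=[\epsilon_n,1-\epsilon_n]$, where $\epsilon_n=(\log n)^2/n$, and extend it as a constant on each side. Under full compliance all levels are used.

\subsection{Least squares and FZ loss estimators}

Let $\zeta_u=u-1\{Y\le W^\top\beta(u)\}$, and define the transformed outcome
\[
Y^\psi=\int_0^1\psi(u)\{W^\top\beta(u)+\sigma_{Du}(X)\zeta_u\}\,du .
\]
For $\psi=1$ this is $Y$. For the CTATE, integration by parts gives
\[
Y^\psi=W^\top\beta(\tau)-\tau^{-1}\{W^\top\beta(\tau)-Y\}_+ .
\]
Let $\hat\theta^L$ be the coefficient on $D$ that solves the normal equations for regressing $Y^\psi$ on $W$ with weights $\hat\kappa\hat\omega^2$. The square in these weights is a convention that simplifies Theorem 4.

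This benchmark describes the usual estimators. For $\psi=\omega=1$ and full compliance it is ordinary least squares. For $\psi=\omega=1$ and a saturated design it is 2SLS. Two-step estimators replace $\beta(\tau)$ by an estimate, which has no first-order effect (Barendse, 2020; He, Tan and Zhou, 2023; see Wei, Tan and He, 2024, for compliers). The estimator of Chetverikov, Liu and Tsyvinski (2022) regresses on an estimate of the same transformed outcome.

An FZ loss with convex component $G_2$ has, for its tail expectation coefficients, the influence function of this regression with weight
\[
w(D,X)=G_2''\big(CTE_{Y|W,T=c}(\tau)\big)
\]
in place of $\omega^2$, where $CTE$ is the conditional tail expectation (Dimitriadis and Bayer, 2019; Chen and Yen, 2021, Theorem 2). This weight depends only on $X$ when $\theta=0$. In a saturated design, for any $\theta$, partialling out the strata shows that $w$ gives the same influence function for the treatment coefficient as
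\begin{equation}\label{eq:fzweight}
\omega^2(X)=\{(1-\pi)/w(1,X)+\pi/w(0,X)\}^{-1}.
\end{equation}

\section{Asymptotic Results}

We first put the two estimators in a common form. Let $\iota=(1,0,\dots,0)^\top$ and $J_u=E_c[\omega WW^\top/\sigma_{Du}]$, and define
\[
b^Q_{du}(X)=\frac{q\,\omega(X)}{d-\pi}\,\iota^\top J_u^{-1}\binom dX,
\qquad
b^L_{du}(X)=\frac{\omega^2(X)\,\sigma_{du}(X)}{E_c[\omega^2]} .
\]

\begin{theorem}
Suppose Assumptions 1 and 2 hold. For $j\in\{Q,L\}$, let $\xi^j=\int_0^1\psi(u)b^j_{Du}(X)\zeta_u\,du$. Then
\[
\sqrt n(\hat\theta^j-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\frac{Z_i-\pi}{q\,p_c}\big(\xi^j_i-E[\xi^j\mid X_i]\big)+o_p(1)\stackrel d\to N(0,V^j),
\]
where
\begin{equation}\label{eq:V}
V^j=\frac1{p_c^2}\sum_{d,d'}\iint\psi(u)\psi(v)\,E\big[\mathcal K_{dd'}(u,v\mid X)\,b^j_{du}b^j_{d'v}\big]\,du\,dv
\end{equation}
and
\[
\mathcal K_{dd'}(u,v\mid X)=\sum_{z}\pi_z^{-1}\Cov\big(1\{D=d\}\zeta_u,\,1\{D=d'\}\zeta_v\mid Z=z,X\big).
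\]
\end{theorem}

Theorem 1 is a tool for the comparisons below, and its conditions are chosen for a short proof. Beare and Kaji (2026) give the exact conditions for $L^1$ convergence of the one-sample quantile process.

In a saturated design with $\omega=1$, Lemma 1 in the appendix gives
\begin{equation}\label{eq:sat}
b^L_{du}=\sigma_{du},\qquad b^Q_{du}=\frac{1/t_u}{E_c[1/t_u]}\,\sigma_{du},\qquad t_u:=(1-\pi)\sigma_{1u}+\pi\sigma_{0u}.
\end{equation}
Thus quantile regression reweights the strata, differently at each level. The reweighting favors strata with small spreads. It is not the optimal one, and it may add noise when $\sigma_{1u}\ne\sigma_{0u}$. It has no effect under the following condition.

\medskip
\noindent\textbf{Condition H.} For almost every $u$ with $\psi(u)>0$, the spread $\sigma_{0u}(X)$ is almost surely constant.

\subsection{The allocation threshold}

\begin{theorem}
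Suppose Assumptions 1 and 2 hold, compliance is full, the design is saturated, and $\omega=1$.
\begin{enumerate}
\item[(i)] If $1/4\le\pi\le3/4$, then $V^Q\le V^L$, with equality if and only if Condition H holds.
\item[(ii)] If $\pi\notin[1/4,3/4]$, then for every $\psi$ and every distribution of $X$ with at least two strata, some model satisfying Assumption 2 has $V^Q>V^L$.
\end{enumerate}
\end{theorem}

Part (i) does not restrict the number of strata, the shapes of the distributions, or the way in which the effect varies with $u$. Its proof orders the two covariance integrands at every pair of levels. This is why one threshold serves for all $\psi$. The theorem also limits the possible loss under noncompliance, whatever the pattern of selection.

\begin{corollary}
Suppose Assumptions 1 and 2 hold, the design is saturated, $\omega=1$, and $1/4\le\pi\le3/4$. Then
\[
V^Q\le\Big\{1+\frac{\max(\pi,1-\pi)}{\min(\pi,1-\pi)}\,\frac{1-\eta}{\eta}\Big\}V^L .
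\]
\end{corollary}

\subsection{Dominance under noncompliance}

Let $p_1$ and $p_0$ be the shares of always-takers and never-takers. Let $F_1(u)$ and $F_0(u)$ be the probabilities, given $X$, that $Y\le W^\top\beta(u)$ within these two groups. They describe where noncompliers rank in the complier distribution. For an absent group set $F_d(u)=u$.

\begin{assumption}
\begin{enumerate}
\item The shares $p_0,p_1$ and the functions $F_0,F_1$ do not depend on $X$.
\item Either $F_1(u)\le u\le F_0(u)$ for all $u$, or both inequalities are reversed for all $u$.
\end{enumerate}
\end{assumption}

Assumption 3 holds trivially under full compliance. It also holds when $D_z$ is determined by a latent index crossing a fixed threshold, the index and the outcome ranks are jointly independent of $X$, and both ranks increase stochastically with the index. The strength of selection is not restricted beyond Assumption 1.3.

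\begin{theorem}
Suppose Assumptions 1--3 hold, the design is saturated, and $\omega=1$. Consider the restriction
\begin{equation}\label{eq:ratio}
M^{-1}\le\sigma_{1u}(X)/\sigma_{0u}(X)\le M\quad\text{for almost every $u$ with }\psi(u)>0 .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:ratio} holds with $M=2+\sqrt3$, then $V^Q\le V^L$, with equality if and only if Condition H holds.
\item[(ii)] For every $M>2+\sqrt3$ and every $\psi$, there are an offer probability, compliance shares and a model satisfying all of these conditions and \eqref{eq:ratio} for which $V^Q>V^L$.
\end{enumerate}
\end{theorem}

Restriction \eqref{eq:ratio} concerns only the effect of treatment on the spread within a stratum. Differences between strata may be arbitrarily large. For $\psi=1$, part (i) shows that the average of the complier QTE estimates is at least as precise as 2SLS.

\subsection{Constant effects and arbitrary selection}

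We now drop Assumption 3 and saturation, and allow any weight $\omega$. Let $G(u\mid x)=P\{Y\le W^\top\beta(u)\mid X=x\}$, and define
\[
L(u,v\mid x)=\frac{G(u\wedge v\mid x)-G(u\mid x)G(v\mid x)}{P(T=c\mid X=x)},
\qquad
\Lambda=\sup_{u,v,x,x'}\frac{L(u,v\mid x)}{L(u,v\mid x')} .
\]
The index $\Lambda$ is finite by Assumption 1.3, and it equals one under Assumption 3.1. If noncompliers have the same outcome distributions as compliers, it is the ratio of the largest to the smallest compliance share.

\begin{theorem}
Suppose Assumptions 1 and 2 hold, and $\dot\alpha_u=0$ for almost every $u$ with $\psi(u)>0$. Then
\[
V^Q\le\mathcal C(\Lambda)\,V^L,\qquad
\mathcal C(\Lambda)=\frac{4(g^2+g+1)^3}{27g^2(g+1)^2},\qquad g=\Lambda^{1/3}.
\]
For every $\Lambda\ge1$, $\pi$ and $\psi$, equality holds in some model with two strata and $\omega=1$. If $\Lambda=1$, then $V^Q\le V^L$, and the inequality is strict unless $\omega(X)\sigma_{0u}(X)$ is constant for almost every $u$ with $\psi(u)>0$.
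\end{theorem}

The constant grows slowly: $\mathcal C(2)\approx1.04$, $\mathcal C(4)\approx1.17$ and $\mathcal C(8)\approx1.41$. Because it exceeds one whenever $\Lambda>1$, the theorem also shows that Assumption 3.1 cannot simply be removed from Theorem 3.

By Section 2.3, Theorem 4 applies to the FZ loss when the effect is zero, and through \eqref{eq:fzweight} when it is any constant and the design is saturated. In these cases, if $\Lambda=1$, every FZ estimator is matched or beaten by the integrated estimator that uses the square root of its weight.

\subsection{General linear controls}

Let $\overline\sigma_u$ and $\underline\sigma_u$ be the supremum and infimum of $\sigma_{du}(x)$ over $d$ and the support of $X$.

\begin{theorem}
Suppose Assumptions 1 and 2 hold and $\omega=1$.
\begin{enumerate}
\item[(i)] If Assumption 3 holds and $\dot\alpha_u^2\,\overline\sigma_u\le2\underline\sigma_u^3$ for almost every $u$ with $\psi(u)>0$, then $V^Q\le V^L$.
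\item[(ii)] Suppose compliance is full, $1/4\le\pi\le3/4$, and Condition H fails. Let $X^{(m)}$ be vectors of functions of $X$ that satisfy Assumption 1.2. Suppose their spans increase with $m$, contain the span of $X$, and have dense union in $L^2(P_X)$. With controls $X^{(m)}$, we have $V^Q<V^L$ for every sufficiently large fixed $m$.
\item[(iii)] For every $\pi$ and $\psi$, the ratio $V^Q/V^L$ is unbounded over models with full compliance, three controls and four covariate values.
\end{enumerate}
\end{theorem}

Part (ii) extends the allocation result to continuous covariates once the controls are flexible enough. Part (iii) shows that flexibility matters. The failure comes from a rare covariate value that has both high leverage and a large spread.

\section{Examples}

Both examples have two equally likely strata $S=\pm1$, a constant effect and $0<\varepsilon<1$.

\medskip
\noindent\textbf{Example 1 (different scales).} Let $\sigma_{du}=(1+\varepsilon S)m(u)$, and let Assumption 3.1 hold. With $\omega=1$, equation \eqref{eq:sat} gives $b^Q_{du}=(1-\varepsilon^2)m(u)$. Hence, for every $\psi$, $\pi$ and pattern of selection,
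\[
\frac{V^Q}{V^L}=\frac{(1-\varepsilon^2)^2}{1+\varepsilon^2}.
\]
The ratio is $0.71$ when one stratum has twice the scale of the other, and $0.45$ when it has three times the scale. It tends to zero as $\varepsilon\to1$. Here the gain could also be obtained by weighting least squares with an inverse-variance $\omega^2$.

\medskip
\noindent\textbf{Example 2 (equal variances).} Let compliance be full and $\psi=1$. Let the untreated quantile function be $u+\varepsilon S|u-1/2|$. Both strata have variance $(1+\varepsilon^2/4)/12$, so ordinary least squares is already optimally weighted. Yet $b^Q_{du}=1-\varepsilon^2$ at every level, and
\[
\frac{V^Q}{V^L}=\frac{(1-\varepsilon^2)^2}{1+\varepsilon^2/4}.
\]
This ratio also tends to zero. One stratum is more informative below the median and the other above it. Only an estimator whose weights change with the level can use this.

\section{Conclusion}

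We have determined when integrating quantile regressions improves on least squares for a tail average treatment effect in a randomized experiment with linear complier quantiles. With stratum controls, the sharp constants are an allocation ratio of three to one under full compliance, and a density ratio of $2+\sqrt3$ under ordered selection that is unrelated to the covariates. For constant effects the worst-case variance ratio is $\mathcal C(\Lambda)$.

The comparisons are first-order asymptotic and require a constant offer probability. The gain comes from linearity at all of the averaged levels. Least squares needs only the average to be linear, and the two estimators can have different limits if the quantile model is wrong. For nonconstant effects we have treated only unweighted least squares, so the comparison with a general FZ loss remains open in that case.

\appendix
\section{Appendix}

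We write $P_n$ and $P$ for sample and population averages, $\bar u=u(1-u)$, and $K(u,v)=u\wedge v-uv$. The constant $C$ may change from line to line.

\subsection{Proof of Theorem 1}

Let $k=\kappa\omega$ and $\hat k=\hat\kappa\hat\omega$, so that $\sup|\hat k-k|=O_p(n^{-1/2})$. By Assumption 1.3, every nonnegative $f(Y,W)$ satisfies
\begin{equation}\label{eq:dom}
Pkf=p_cE_c[\omega f]\ge Pf/C .
\end{equation}
In particular $P\zeta_u^2\le P|\zeta_u|\le C\bar u$.

By the identity of Knight (1998), the average objective at $\beta(u)+\delta$, minus its value at $\beta(u)$, equals
\[
M_u(\delta)=-\delta^\top\hat S(u)+P_n\hat kR_u(\delta),
\]
where $\hat S(u)=P_n\hat kW\zeta_u$ and
\[
R_u(\delta)=\int_0^1|W^\top\delta|\,\big|1\{Y\le W^\top(\beta(u)+s\delta)\}-1\{Y\le W^\top\beta(u)\}\big|\,ds .
\]
Put $S(u)=P_nkW\zeta_u$, which has mean zero, and $\Gamma_u(\delta)=PkR_u(\delta)$.

\medskip
\noindent\emph{Step 1: uniform approximation.} We use the relative Vapnik--Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a VC class of sets, it implies that, with probability tending to one,
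\[
|P_nA-PA|\le C\{(PA\log n/n)^{1/2}+\log n/n\}\quad\text{for all }A .
\]
Let $\ell_n=(\log n)^{-1/2}$ and $s_n=(\log n)^{3/2}/n$. The right side is at most $\ell_nPA+Cs_n$. Integrating over level sets gives $|P_nf-Pf|\le\ell_nPf+Cs_n$ for all functions
\[
f=k'\,(W^\top\mathbf v)_+1_E .
\]
Here $k'\in\{1,k_+,k_-\}$, $|\mathbf v|\le1$, and $E$ is a Boolean combination of two sets of the form $\{Y\le W^\top b\}$. These functions are uniformly bounded and their level sets form a VC class.

Let $\Omega_n$ be the event on which this bound holds and $\sup|\hat k-k|\le Cn^{-1/2}$. Its limiting probability can be made arbitrarily close to one. On $\Omega_n$, by \eqref{eq:dom}, for all $u\in I_n$ and all $\delta$,
\begin{gather}
|P_n\hat kR_u(\delta)-\Gamma_u(\delta)|\le C\{\ell_n\Gamma_u(\delta)+s_n|\delta|\},\label{eq:unif}\\
|S(u)|\le C(\ell_n\bar u+s_n),\qquad|\hat S(u)-S(u)|\le Cn^{-1/2}\bar u .\label{eq:score}
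\end{gather}
For \eqref{eq:score}, treat the two terms of $\zeta_u$ separately, writing $\zeta_u=1\{Y>W^\top\beta(u)\}-(1-u)$ when $u>1/2$.

\medskip
\noindent\emph{Step 2: a bound at every level.} Let $F$ be the complier distribution function of $Y$ given $W$. Apply Assumption 2.2 at the levels within $\bar u/2$ of $u$. This gives
\[
|F(W^\top\beta(u)+s\mid W)-u|\ge C^{-1}\min(\bar u^{1+\nu}|s|,\bar u).
\]
Since $W$ is bounded and $E_c[WW^\top]$ is nonsingular, it follows that
\[
\Gamma_u(\delta)\ge C^{-1}|\delta|\min(\bar u^{1+\nu}|\delta|,\bar u).
\]
On $\Omega_n$ we have $|\hat S(u)|+s_n=o(\bar u)$ uniformly on $I_n$. So, for large $n$, $M_u$ is coercive and a minimizer $\hat\delta(u)=\hat\beta(u)-\beta(u)$ exists. From $M_u(\hat\delta(u))\le0$ we obtain
\begin{equation}\label{eq:bound}
|\hat\delta(u)|\le C\bar u^{-1-\nu}\{|\hat S(u)|+s_n\},\qquad u\in I_n .
\end{equation}

\medskip
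\noindent\emph{Step 3: linearization.} Fix a level $u$ at which $\beta$ is differentiable and Assumption 2.3 holds. As $s\to0$, uniformly in $W$,
\[
F(W^\top\beta(u)+s\mid W)-u=\{1+o(1)\}\,s/\sigma_{Du}.
\]
Hence $\Gamma_u(\delta)=\tfrac12p_c\delta^\top J_u\delta+o(|\delta|^2)$.

Both $\hat\delta(u)$ and $\tilde\delta(u)=(p_cJ_u)^{-1}\hat S(u)$ are $O_p(n^{-1/2})$. By \eqref{eq:unif}, at these two points $M_u$ is within $o_p(1/n)$ of a positive definite quadratic that is minimized at $\tilde\delta(u)$. Therefore $\sqrt n|\hat\delta(u)-\tilde\delta(u)|\to0$ in probability.

Choose $\nu'\in(\nu,1/2)$. We have $\|J_u^{-1}\|\le C\bar u^{-1-\nu}$ and $nE|S(u)|^2\le C\bar u$, and $\sqrt n\,s_n\le C\bar u^{\nu'}$ on $I_n$. By \eqref{eq:score} and \eqref{eq:bound}, the variable
\[
\sqrt n\,|\hat\delta(u)-\tilde\delta(u)|\,1_{\Omega_n}1\{u\in I_n\}
\]
has $L^2$ norm at most $C\bar u^{\nu'-1-\nu}$. Its mean thus tends to zero for almost every $u$ and has an integrable bound. Dominated convergence gives $\int_{I_n}|\hat\delta-\tilde\delta|\,du=o_p(n^{-1/2})$.

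\medskip
\noindent\emph{Step 4: extreme levels.} We have $|\beta(u)|\le C\bar u^{-\nu}$. We claim that $\hat\beta$ is $O_p(n^\nu)$ uniformly outside $I_n$. For the constant extension this follows from \eqref{eq:bound}.

Under full compliance, let $Y^*=\max_i|Y_i|=O_p(n^\nu)$ and take $u\le1/2$. The constant fit $-Y^*$ has average objective at most $CuY^*$. Any $b$ has average objective at least $C^{-1}uP_n|Y-W^\top b|$. Thus $P_n|W^\top\hat\beta(u)|\le CY^*$, and so $|\hat\beta(u)|\le CY^*$ with probability tending to one. The case $u>1/2$ is symmetric.

The levels outside $I_n$ therefore contribute $O_p(\epsilon_nn^\nu)=o_p(n^{-1/2})$.

\medskip
\noindent\emph{Step 5: estimated weights.} We have shown that $\hat\theta^Q-\theta=P_n\hat kf_n+o_p(n^{-1/2})$, where
\[
f_n=p_c^{-1}\int_{I_n}\psi(u)\,\iota^\top J_u^{-1}W\zeta_u\,du .
\]
The integrand has $L^2$ norm at most $C\bar u^{-1/2-\nu}$. So $f_n$ converges in $L^2$ to the $f$ defined by $\omega f=(D-\pi)\xi^Q/(qp_c)$. Also $E_c[f_n\mid W]=0$.

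Expand $\hat k$ to first order in the estimated parameters. The leading term is
\[
P_nkf_n=P_n\frac{Z-\pi}{qp_c}\,\xi^Q+o_p(n^{-1/2}).
\]
The term from $\hat\vartheta$ is negligible, because $E[\kappa f\nabla_\vartheta\omega]=0$. The derivative $\partial\kappa/\partial\pi$ equals $-(1-\pi)^{-2}$ when $(D,Z)=(1,0)$, equals $\pi^{-2}$ when $(D,Z)=(0,1)$, and is zero otherwise. Consequently
\[
E[\omega f\,\partial\kappa/\partial\pi\mid X]=-E[\xi^Q\mid X]/(qp_c).
\]
The estimated offer frequencies thus contribute $-P_n(Z-\pi)E[\xi^Q\mid X]/(qp_c)$ to first order. This conditional mean is zero under full compliance. The expansion for $\hat\theta^Q$ follows.

For $\hat\theta^L$, note that $\iota^\top(E_c[\omega^2WW^\top])^{-1}W=(D-\pi)/(qE_c[\omega^2])$. Apply Step 5 to the normal equations. Finally, $E[\xi^j\mid Z,X]=E[\xi^j\mid X]$, since compliers contribute zero to this mean. Conditioning on $(Z,X)$ then gives \eqref{eq:V}. \qed

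\subsection{The weights of the integrated estimator}

In this subsection $\omega=1$, the level $u$ is fixed and suppressed, and expectations refer to compliers. Put
\[
e_1=\pi\dot\alpha,\qquad e_0=-(1-\pi)\dot\alpha,\qquad r=1/t,\qquad
\lambda=\frac\pi{\sigma_1}+\frac{1-\pi}{\sigma_0}=\frac t{\sigma_0\sigma_1}.
\]
Then $\sigma_d=t+e_d$. Let $t_*=\inf t$ and $\sigma_{d*}=t_*+e_d>0$. Let $\bar r$ be the projection of $r$ on the span of $X$ for the inner product $E[\lambda ff']$. In a saturated design $\bar r=r$.

\begin{lemma}
We have $b^Q_d=(1+e_d\bar r)/E\bar r$ and $Er\le E\bar r\le1/t_*$.
\end{lemma}

\begin{proof}
For $f$ in the span of $X$, define
\[
h_f=\frac{D-\pi}q+\dot\alpha f=\frac{D-\pi}q\,(1+e_Df).
\]
Using $1+e_df=\sigma_dr+e_d(f-r)$, we obtain
\[
E[h_f/\sigma_D\mid X]=\dot\alpha\lambda(f-r),\qquad
qE[h_f^2/\sigma_D\mid X]=r+q\dot\alpha^2\lambda(f-r)^2 .
\]
By the first identity, $E[h_{\bar r}X/\sigma_D]=0$. Let
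\[
\mu_0=E[h_{\bar r}D/\sigma_D]=qE[h_{\bar r}^2/\sigma_D].
\]
By the second identity, $\mu_0\ge Er>0$. Thus $\iota^\top J^{-1}W=h_{\bar r}/\mu_0$.

Now $\sigma_D-\dot\alpha D$ lies in the span of $X$. Hence $\dot\alpha\mu_0=Eh_{\bar r}=\dot\alpha E\bar r$, and $\mu_0=E\bar r$ if $\dot\alpha\ne0$. If $\dot\alpha=0$, then $\mu_0=Er$ and $\lambda t=1$, and orthogonality of $\bar r-r$ to $t$ gives $E\bar r=Er$.

Lastly, $\bar r$ minimizes $qE[h_f^2/\sigma_D]$. Taking $f=1/t_*$ and using $\sigma_d\ge\sigma_{d*}$ gives
\[
\mu_0\le\{(1-\pi)\sigma_{1*}+\pi\sigma_{0*}\}/t_*^2=1/t_* . \qedhere
\]
\end{proof}

\begin{lemma}
Suppose that either (a) the design is saturated and $e_d^2\le2t_*\sigma_{d*}$, or (b) $\dot\alpha^2\overline\sigma\le2\underline\sigma^3$. Then $E[(b^Q_d)^2]\le(E\sigma_d)^2$. The inequality is strict unless $t$ is constant.
\end{lemma}

\begin{proof}
Let $\bar h=1/E\bar r$, $h=1/Er$ and $N=E[t(r-Er)^2]$. Then $t_*\le\bar h\le h$ by Lemma 1, and $Et-h=h^2N$. The variable $b^Q_d$ has mean $\bar h+e_d\ge\sigma_{d*}$ and variance $e_d^2\bar h^2\Var(\bar r)$. Therefore
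\begin{align*}
(E\sigma_d)^2-E[(b^Q_d)^2]&=(Et-\bar h)(E\sigma_d+\bar h+e_d)-e_d^2\bar h^2\Var(\bar r)\\
&\ge h^2\{2\sigma_{d*}N-e_d^2\Var(\bar r)\}.
\end{align*}
This is strict when $t$ is not constant, since then $E\sigma_d>\sigma_{d*}$.

In case (a), $\Var(\bar r)=\Var(r)\le N/t_*$, so the last expression is nonnegative. In case (b), use $1/\overline\sigma\le\lambda\le t/\underline\sigma^2$ and the fact that a projection is a contraction:
\[
\Var(\bar r)\le\overline\sigma E[\lambda(\bar r-Er)^2]\le\overline\sigma E[\lambda(r-Er)^2]\le\overline\sigma N/\underline\sigma^2 .
\]
As $|e_d|\le|\dot\alpha|$, the last expression is again nonnegative.
\end{proof}

\subsection{Proofs of Theorem 2 and Corollary 1}

The following inequality is the source of the allocation threshold.

\begin{lemma}
Let $A,B>0$, and suppose $-1<\gamma\max(A,1)\max(B,1)<3$. Then
\[
\Phi:=\frac1{AB}+A+B-3-\gamma(A-1)(B-1)\ge0,
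\]
with equality only if $A=B=1$.
\end{lemma}

\begin{proof}
Write $x=A-1$ and $y=B-1$. Expansion gives
\[
AB\,\Phi=Bx^2+Ay^2+(1-\gamma AB)xy .
\]
The claim is clear if $xy=0$.

Suppose $xy>0$. Since $Bx^2+Ay^2\ge2\sqrt{AB}\,xy$, it is enough to show that $\gamma AB-1<2\sqrt{AB}$. If $A,B>1$, then $\gamma AB-1<2<2\sqrt{AB}$. If $A,B<1$, then $\gamma AB-1<3AB-1<2\sqrt{AB}$.

Suppose $xy<0$, say $x>0$ and $y=-s$ with $0<s<1$. Then $\gamma A>-1$, so $1-\gamma AB<1+B$. Hence
\[
AB\,\Phi>Bx^2+As^2-(1+B)xs=(x-s)^2-xs(x-2s).
\]
The right side is nonnegative if $x\le2s$. If $x>2s$, it is nonnegative because $(x-s)^2\ge x(x-2s)\ge xs(x-2s)$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Under full compliance, $\mathcal K_{dd}=K/\pi_d$ and $\mathcal K_{01}=\mathcal K_{10}=0$. We also have
\[
(1-\pi)\sigma_{1u}\sigma_{1v}+\pi\sigma_{0u}\sigma_{0v}=t_ut_v+q\dot\alpha_u\dot\alpha_v .
\]
Let $h_u=1/E[1/t_u]$, $A=h_u/t_u$, $B=h_v/t_v$ and $\gamma=q\dot\alpha_u\dot\alpha_v/(h_uh_v)$. Note that $EA=EB=1$. By \eqref{eq:V} and \eqref{eq:sat},
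\begin{align}
V^L-V^Q&=\frac1q\iint\psi(u)\psi(v)K(u,v)\,h_uh_v\,E\Big[\frac1{AB}+\gamma-1-\gamma AB\Big]du\,dv\notag\\
&=\frac1q\iint\psi(u)\psi(v)K(u,v)\,h_uh_v\,E[\Phi]\,du\,dv .\label{eq:gap}
\end{align}

(i) Positivity of both spreads gives $-1/\pi<\dot\alpha_u/t_{u*}<1/(1-\pi)$. Consequently
\[
-1<\frac{q\dot\alpha_u\dot\alpha_v}{t_{u*}t_{v*}}<\max\Big\{\frac\pi{1-\pi},\frac{1-\pi}\pi\Big\}\le3 .
\]
Since $\max(A,1)\le h_u/t_{u*}$, and likewise for $B$, Lemma 3 applies. The kernel $K$ is strictly positive. So \eqref{eq:gap} is nonnegative, and it is zero exactly when $A=1$ almost surely for almost every $u$ with $\psi(u)>0$. That is Condition H.

(ii) By symmetry suppose $\pi>3/4$. Choose a constant $\dot\alpha>0$ with $(1-\pi)\dot\alpha<1$ and $\gamma=q\dot\alpha^2>3$. At every level let $1/t_u=1+\varepsilon\chi(X)$, where $\chi$ has mean zero and is not constant. For small $\varepsilon$ both spreads are positive, and integrating them in $u$ defines a model satisfying Assumption 2. Here $A=B$ and
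\[
E[\Phi]=\varepsilon^2(3-\gamma)E[\chi^2]+O(\varepsilon^3)<0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary 1]
Let $\phi^j=(D-\pi)\xi^j/q$. Theorem 1 gives $p_c^2V^j=E[\Var(\kappa\phi^j\mid Z,X)]$. Conditioning further on the type and keeping only compliers yields $p_c^2V^L\ge p_cE_c[(\phi^L)^2]$.

The mean of $\kappa^2$ given $(Y,W,T)$ is $1$ for compliers, $\pi/(1-\pi)$ for always-takers and $(1-\pi)/\pi$ for never-takers. Let $C_\eta$ be the constant in the corollary. By Assumption 1.3,
\[
p_c^2V^Q\le E[(\kappa\phi^Q)^2]\le C_\eta\,p_cE_c[(\phi^Q)^2].
\]
Theorem 2(i), applied to the population of compliers, gives $E_c[(\phi^Q)^2]\le E_c[(\phi^L)^2]$.
\end{proof}

\subsection{Proof of Theorem 3}

Let $\Delta_d(u)=u-F_d(u)$. Under Assumption 3.1, $X$ has the same law among compliers as in the population. Conditioning on the type gives
\begin{align*}
\mathcal K_{dd}(u,v)&=\frac{p_c}{\pi_d}K(u,v)+\frac{p_d}q\big\{F_d(u\wedge v)-F_d(u)F_d(v)+(1-p_d)\Delta_d(u)\Delta_d(v)\big\},\\
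\mathcal K_{10}(u,v)&=\mathcal K_{01}(v,u)=-\frac{p_0p_1}q\,\Delta_1(u)\Delta_0(v).
\end{align*}
These functions do not depend on $X$. They are nonnegative by Assumption 3.2, and $\mathcal K_{dd}>0$. Together they form a covariance kernel on $\{0,1\}\times(0,1)$.

(i) Consider the stratum in which $t_u$ is smallest. There $t_u$ lies between the two spreads, so $\sigma_{d*}/t_*\in[2-\sqrt3,2+\sqrt3]$. This is equivalent to $e_d^2\le2t_*\sigma_{d*}$. Lemma 2(a) and the Cauchy--Schwarz inequality give
\[
E[b^Q_{du}b^Q_{d'v}]\le E\sigma_{du}\,E\sigma_{d'v}.
\]
Therefore
\begin{equation}\label{eq:chain}
\begin{aligned}
p_c^2V^Q&\le\sum_{d,d'}\iint\psi(u)\psi(v)\,\mathcal K_{dd'}(u,v)\,E\sigma_{du}\,E\sigma_{d'v}\,du\,dv\\
&\le\sum_{d,d'}\iint\psi(u)\psi(v)\,\mathcal K_{dd'}(u,v)\,E[\sigma_{du}\sigma_{d'v}]\,du\,dv=p_c^2V^L .
\end{aligned}
\end{equation}
The first step uses that the kernel is pointwise nonnegative. The second is Jensen's inequality for the positive semidefinite quadratic form that it defines. If Condition H fails, the first step is strict by Lemma 2. If it holds, then $b^Q=b^L$ at almost all levels with $\psi>0$.

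(ii) Fix $m$ with $2+\sqrt3<m<M$, so that $m+1/m>4$. Take two equally likely strata $S=\pm1$. Define two kinds of levels by
\[
\begin{array}{lll}
\text{first kind:}&t=m^{-1/2}+\varepsilon S,&e_1=(m-1)m^{-1/2},\\[2pt]
\text{second kind:}&t=m^{1/2}-\varepsilon S,&e_1=(m^{-1}-1)m^{1/2}.
\end{array}
\]
In each case set $\dot\alpha=e_1/\pi$. As $\varepsilon\to0$ and $\pi\to1$, the ratio $\sigma_1/\sigma_0$ tends to $m$ and $1/m$ respectively. Fix $\varepsilon>0$ and $\pi<1$ so that the spreads are positive and \eqref{eq:ratio} holds.

Let $R=m^{1/2}+m^{-1/2}$. Summed over the two kinds, $b^L_1$ equals $R$ in both strata. By \eqref{eq:sat}, the corresponding sum of $b^Q_1$ is
\[
R(1-\varepsilon^2)-(m-1/m)\,\varepsilon S .
\]
Its second moment is $R^2\{1+\varepsilon^2(m+1/m-4)+\varepsilon^4\}$, which exceeds $R^2$.

Let the two kinds alternate on consecutive intervals of length $1/N$. This gives a model satisfying Assumption 2. Put
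\[
V^j_d=\iint\psi(u)\psi(v)K(u,v)E[b^j_{du}b^j_{dv}]\,du\,dv .
\]
As $N\to\infty$, in each stratum $u\mapsto b^j_{1u}$ converges weakly in $L^2$ to the average of its two values. The kernel $\psi(u)\psi(v)K(u,v)$ defines a compact operator, so the quadratic forms converge. Hence $V^Q_1>V^L_1$ for some $N$, which we fix.

Finally, take $p_0=0$ and $F_1(u)=u$. Assumption 3 holds, and
\[
p_c^2V^j=(p_c/\pi+p_1/q)V^j_1+p_cV^j_0/(1-\pi).
\]
The terms $V^j_d$ do not depend on the compliance shares. So $V^Q>V^L$ when $p_c>0$ is small enough. \qed

\subsection{Proof of Theorem 4}

Normalize $E_c[\omega^2]=1$. At the relevant levels the spread $\sigma_u$ does not depend on $d$. Then $\iota^\top J_u^{-1}W=(D-\pi)/(qE_c[\omega/\sigma_u])$, so
\[
b^Q_u=\omega/E_c[\omega/\sigma_u],\qquad b^L_u=\omega^2\sigma_u .
\]
The events $\{Y\le W^\top\beta(u)\}$ increase with $u$. Their probabilities given $(Z,X)$ are $G(u\mid X)$ for both values of $Z$. Hence \eqref{eq:V} becomes
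\[
V^j=\frac1{qp_c}\iint\psi(u)\psi(v)\,E_c[L(u,v\mid X)\,b^j_ub^j_v]\,du\,dv,
\]
and $L>0$.

Write $\tilde E[\cdot]=E_c[\omega^2\,\cdot]$ and $s_u=\omega\sigma_u$. The inner expectation equals $\tilde E[Ls_us_v]$ for least squares, and $\tilde E[L]/(\tilde E[s_u^{-1}]\tilde E[s_v^{-1}])$ for the integrated estimator. H\"older's inequality with three factors gives
\[
(\tilde E[L^{1/3}])^3\le\tilde E[Ls_us_v]\,\tilde E[s_u^{-1}]\,\tilde E[s_v^{-1}].
\]
So the ratio of the two inner expectations is at most $\tilde E[L]/(\tilde E[L^{1/3}])^3$.

We bound this ratio by the chord argument used for Kantorovich-type inequalities. After rescaling, $y=L^{1/3}$ lies in $[1,g]$. On this interval $y^3\le Ay-B$, where $A=g^2+g+1$ and $B=g(g+1)$. With $\mu=\tilde E[y]$,
\[
\frac{\tilde E[y^3]}{\mu^3}\le\frac{A\mu-B}{\mu^3}\le\frac{4A^3}{27B^2}=\mathcal C(\Lambda).
\]
The maximum occurs at $\mu^*=3B/(2A)\in[1,g]$. Integrating over $u$ and $v$ proves the bound. If $\Lambda=1$, equality in H\"older's inequality forces $s_u$ and $s_v$ to be constant, which proves the last statement.

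For attainment, take two strata with compliance shares $1$ and $1/\Lambda$. Give noncompliers the same outcome distributions as compliers, so that $L=K/P(T=c\mid X)$. Let $\omega=1$ and $\sigma_u(X)=P(T=c\mid X)^{1/3}$. Choose the sizes of the strata so that $\mu=\mu^*$. Every inequality above is then an equality. \qed

\subsection{Proof of Theorem 5}

(i) Use Lemma 2(b) in place of Lemma 2(a) in \eqref{eq:chain}.

(ii) Adding controls leaves the model correct and does not change $V^L$. For almost every $u$, the weight $\lambda$ is bounded above and away from zero. So the projection $\bar r$ converges to $r$ in $L^2$ as $m\to\infty$. By Lemma 1, $b^Q_{du}$ converges in $L^2$ to the expression in \eqref{eq:sat}.

In the notation of Lemma 1,
\[
E[(h_{\bar r}/\mu_0)^2]\le\overline\sigma_u/(q\mu_0)\le\overline\sigma_u^2/q .
\]
Thus $\|b^Q_{du}\|_2\le C\bar u^{-1-\nu}$ uniformly in $m$. Since $K(u,v)\le(\bar u\bar v)^{1/2}$, dominated convergence shows that $V^L-V^Q$ tends to the right side of \eqref{eq:gap}. The proof of Theorem 2(i) did not use finiteness of the support of $X$. It shows that this limit is strictly positive.

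(iii) Let $\dot\alpha=1$, and let $t$ be the same at all levels. For large $N$, let $t=N$ with probability $N^{-2}$. Otherwise let $t$ be uniform on $\{2,3,4\}$. The controls are $(1,t,X_3)$, where $X_3=1/t$ at the three common points and $X_3=N^{5/4}$ at the rare point.

At the rare point $\lambda=O(1/N)$. Hence
\[
E[\lambda(\bar r-r)^2]\le E[\lambda(X_3-r)^2]=O(N^{-1/2}).
\]
The functions $1$, $t$ and $1/t$ are linearly independent on the three common points. So the coefficients of $\bar r$ tend to $(0,0,1)$. It follows that $\bar r=N^{5/4}\{1+o(1)\}$ at the rare point, and $E[\bar r^2]\to\infty$. By Lemma 1 and \eqref{eq:V},
\[
\frac{V^Q}{V^L}=\frac{1+qE[\bar r^2]}{(E\bar r)^2\,(E[t^2]+q)} .
\]
This tends to infinity, because $0<E\bar r\le1/2$ and $E[t^2]\le17$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics} 113, 231--263.
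\item Abadie, A., J. Angrist and G. Imbens (2002). Instrumental variables estimates of the effect of subsidized training on the quantiles of trainee earnings. \emph{Econometrica} 70, 91--117.
\item Angrist, J., V. Chernozhukov and I. Fern\'andez-Val (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. \emph{Econometrica} 74, 539--563.
\item Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.
\item Beare, B. K. and T. Kaji (2026). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. \emph{Bernoulli}, accepted; arXiv:2502.01254.
\item Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.
\item Bryan, J., H. Zhou and D. Li (2024). Subscedastic weighted least squares estimates. arXiv:2404.00753.
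\item Chen, L.-Y. and Y.-M. Yen (2021). Estimation of the local conditional tail average treatment effect. arXiv:2109.08793.
\item Chernoff, H. and I. R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Annals of Mathematical Statistics} 29, 972--994.
\item Chetverikov, D., Y. Liu and A. Tsyvinski (2022). Weighted-average quantile regression. arXiv:2203.03032.
\item Dimitriadis, T. and S. Bayer (2019). A joint quantile and expected shortfall regression framework. \emph{Electronic Journal of Statistics} 13, 1823--1871.
\item Fissler, T. and J. F. Ziegel (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics} 44, 1680--1707.
\item He, X., K. M. Tan and W.-X. Zhou (2023). Robust estimation and inference for expected shortfall regression with many regressors. \emph{Journal of the Royal Statistical Society B} 85, 1223--1246.
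\item Hodges, J. L. and E. L. Lehmann (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Annals of Mathematical Statistics} 27, 324--335.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.
\item Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Koenker, R. and Q. Zhao (1994). L-estimation for linear heteroscedastic models. \emph{Journal of Nonparametric Statistics} 3, 223--235.
\item Leorato, S., F. Peracchi and A. V. Tanase (2012). Asymptotically efficient estimation of the conditional expected shortfall. \emph{Computational Statistics and Data Analysis} 56, 768--784.
\item Li, Y., S. Zhang and X. He (2026). Expected shortfall regression via optimization. arXiv:2602.18865.
\item Peracchi, F. and A. V. Tanase (2008). On estimating the conditional expected shortfall. \emph{Applied Stochastic Models in Business and Industry} 24, 471--493.
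\item Wei, B., K. M. Tan and X. He (2024). Estimation of complier expected shortfall treatment effects with a binary instrumental variable. \emph{Journal of Econometrics} 238, 105572.
\item Zhao, Z. and Z. Xiao (2014). Efficient regressions via optimally combining quantile information. \emph{Econometric Theory} 30, 1272--1314.
\end{list}

\end{document}
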